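# The Worst-Case Cost of Advanced Reservation in Loss Network Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider admission control for a pool of $C$ reusable units with advanced reservation, Poisson demand of known rates, and integer service times at most $v$. Levi and Shi (2015) showed that a static class selection policy is asymptotically near-optimal when the distributions are fixed and the volume grows. We determine, up to absolute constants and for all $C$ and $v$, the best guarantee that any policy can give relative to their knapsack bound.

Let $\ell=\log(16v)$. If reservation and service times may be arbitrarily correlated, the worst-case ratio of the knapsack bound to the optimal revenue is $1+\Theta(\sqrt{\ell/C})$ for $C\ge\ell$. If reservation times are independent of class and service time, the ratio is
$$1+\Theta\Big(\frac1{\sqrt C}+\frac{\ell}{C\log\ell}\Big)$$
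for all $C$. The latter rate also holds when the reservation distribution depends only on the service time and increases stochastically with it. Class selection does not attain this rate. For large $v$ and $C\ge\ell$, it can lose a fraction $\Omega(\sqrt{\ell/C})$ of the optimal revenue even under independence.

## 1 Introduction

In this paper, we study how well a pool of reusable resources can be managed when customers book ahead. The pool has $C$ identical units, and each customer asks for one unit over a future interval. The delay until the interval starts is the *reservation time*, and its length is the *service time*. The operator must accept or reject at once and cannot cancel. Hotel rooms, rental cars and reserved computing capacity are examples.

Without advanced reservation, a single guarantee covers all service distributions. The class selection policy of Levi and Radovanović (2010) earns at least half the value of a knapsack linear program (LP), and by Erlang's formula it earns a fraction $1-O(C^{-1/2})$. Levi and Shi (2015) adapted it to advanced reservation as the *improved class selection policy* (ICSP). They proved asymptotic near-optimality for fixed reservation and service distributions, which may be arbitrarily correlated.

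This leaves open whether a distribution-free guarantee survives, how large $C$ must be, and whether the correlation matters. We answer all three questions.

### 1.1 Main results and contributions of this paper

Arrivals are Poisson with known rates, service times lie in $\{1,\dots,v\}$, and $\rho$ is the traffic intensity. Call a system *monotone* if the law of the reservation time, given the class and the service time $s$, depends only on $s$ and is stochastically nondecreasing in $s$. Call it *independent* if this law does not depend on $s$ either. With $\ell=\log(16v)$, define
$$\Delta_{\rm mon}(C)=\sqrt C+\frac{\ell}{\log\ell},\qquad \Delta_{\rm all}(C)=\sqrt{C\ell}+\frac{\ell}{\log(2+\ell/C)}.$$

First, we determine how small the blocking probabilities can be made in the worst case.

**Theorem 1.** *There are absolute constants $c,K>0$ such that the following hold for all integers $C,v\ge1$.*

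*(a) Every monotone system with $\rho\le C$ has a policy that accepts each request with probability at least $(1+K\Delta_{\rm mon}(C)/C)^{-1}$. There is a single-class independent system with $\rho=C$ in which no policy carries more than a fraction $(1+c\Delta_{\rm mon}(C)/C)^{-1}$ of the offered load.*

*(b) The same two statements hold with $\Delta_{\rm all}$ in place of $\Delta_{\rm mon}$ when the words "monotone" and "independent" are removed.*

Second, we apply this to revenue management with any number of classes and arbitrary positive reward rates. Let $\mathrm{LP}$ be the knapsack bound and $\mathcal R(\mathrm{OPT})$ the optimal long-run revenue rate.

**Theorem 2.** *For all $C,v\ge1$, the supremum of $\mathrm{LP}/\mathcal R(\mathrm{OPT})$ is $1+\Theta(\Delta_{\rm mon}(C)/C)$ over independent systems, and also over monotone systems. Over all systems it is $1+\Theta(\Delta_{\rm all}(C)/C)$. The implied constants are absolute.*

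Thus no positive fraction of the LP can be guaranteed in terms of $C$ alone. For $0<\epsilon\le1/2$, the capacity needed to guarantee a fraction $1-\epsilon$ has the following order.

| Reservation times | Capacity needed |
|---|---|
| All zero (classical) | $\epsilon^{-2}$ |
| Independent or monotone | $\epsilon^{-2}+\epsilon^{-1}\,\ell/\log\ell$ |
| Arbitrarily correlated | $\epsilon^{-2}\,\ell$ |

Third, the ICSP does not obtain the improvement that independence makes possible.

**Theorem 3.** *There are absolute constants $\ell_0,c,K>0$ with the following property. If $\ell_0\le\ell\le C$, there is a single-class independent system with unit reward rate, two service times and two reservation times in which*
$$\mathcal R(\mathrm{OPT})\ge C-K\sqrt C\qquad\text{and}\qquad\mathcal R(\mathrm{ICSP})\le C-c\sqrt{C\ell}$$
*for every value of the ICSP's buffer parameter.*

For example, let $C=\lceil\ell\rceil\to\infty$. The ICSP can then lose a constant fraction of the optimal revenue, while our policy loses $O(1/\log C)$ on every monotone system. This is consistent with Levi and Shi (2015), where $v$ is fixed.

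The main technical step is the policy for monotone systems. It uses a three-dimensional partial order on overlapping requests and cancels each random surplus by rejecting requests that are certain to arrive later. The constants in this construction are large, and we have not optimized them.

### 1.2 Relevant Literature

Chen, Levi and Shi (2017), in the journal version of Levi and Shi (2015), give a convergence rate of square-root type for class selection. Lei and Jasin (2020) give asymptotically optimal pricing controls with advanced reservation. These asymptotic results scale demand and capacity together, and they do not identify the worst-case dependence on $v$.

The closest results on that dependence come from online interval allocation. For unit capacity and lengths up to $v$, Im and Wang (2011) proved a lower bound of $\Omega(\log v/\log\log v)$ on the competitive ratio; see also Göbel et al. (2014). For capacity $C$, Chawla, Miller and Teng (2019) proved the bounds
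$$\Omega\Big(\frac{\log v}{C\log\log v}\Big)\qquad\text{and}\qquad O\Big(\frac{\log v}{C(\log\log v-\log C)}\Big).$$
The second holds for $C<\log v$ and becomes $O(1)$ for larger $C$. They asked whether the tradeoff extends to ratios $1+\epsilon$.

Their model has general valuations and posted prices, so their theorems and ours do not formally imply each other. Their bounds do anticipate the orders in Theorem 2 for small $C$. For the reservation model, Theorem 2 gives the entire tradeoff, including ratios near one. It also shows that each of their two expressions is the correct order for small $C$, the first under independence and the second under arbitrary correlation.

For general packing programs in random order, with at most $v$ constraints per request, capacity of order $\epsilon^{-2}\log v$ is sufficient (Kesselheim et al. 2014) and necessary (Agrawal, Wang and Ye 2014). For one constraint and known distributions, order $\epsilon^{-2}$ suffices (Alaei 2014). Monotone reservation systems fall strictly between these two cases.

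Several ingredients of our proofs have precedents.

- Lower bounds built from intervals on many length scales appear in Im and Wang (2011).
- Correcting early demand fluctuations with later decisions is the idea behind re-solving and self-adjusting controls (Reiman and Wang 2008, Jasin 2014).
- Multiscale online thinning was used by Dwivedi et al. (2019) to reduce discrepancy.
- Splitting a booking profile into Poisson entrances and exits follows Levi and Shi (2015).

### 1.3 Structure of this paper

Section 2 states the model. Section 3 proves the lower bounds, and Section 4 gives matching policies. Section 5 treats revenue management and the ICSP, and Section 6 concludes. The four technical lemmas are proved in the Appendix.

## 2 Loss Network Systems with Advanced Reservation

There are finitely many *types* $(d,s,k)$. Here $d\ge0$ is an integer reservation time, $s\in\{1,\dots,v\}$ is a service time, and $k$ is a class. The types arrive as independent Poisson processes with rates $\lambda_{dsk}$. The *load* of a type is $\lambda_{dsk}s$, and $\rho$ is the sum of the loads.

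A request arriving at time $t$ asks for $[t+d,t+d+s)$. The system starts empty at time $0$, and no instant may be covered by more than $C$ accepted requests. A policy decides irrevocably on arrival. It may use the rates, the entire past and independent randomization.

The *carried load* of a policy is the limit superior, as $T\to\infty$, of $T^{-1}$ times the expected total service time accepted during $[0,T]$. The *lost load* is $\rho$ minus the carried load. Acceptance probabilities refer to a tagged request of any given type arriving at any given time. The other requests then form the original Poisson processes.

Logarithms are natural. The letters $c$ and $K$ denote positive absolute constants that may change from line to line.

## 3 Lower Bounds on Blocking Probabilities

The idea is that short requests leave an uneven booking profile, and a longer request must fit above its highest point. Repeating this on many length scales makes the waste accumulate. All examples have one class and $\rho=C$.

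Fix a policy. Take a sequence of horizons $T\to\infty$ that attains its carried load and along which the finitely many averages below converge. For a quantity $Y$ attached to windows of length $w$, write
$$\langle Y\rangle=\lim_T\frac1T\int_0^T\mathbb E\,Y([b,b+w))\,db.$$
All these expectations are bounded in $b$. Shifting the windows or discarding an initial range of $b$ therefore has no effect. Let $p_j$ be the limiting accepted fraction of type $j$.

A *ladder* is a list of types $1,\dots,h$ with increasing service times $s_j$ and reservation times satisfying $d_{j-1}-d_j\ge4v$. Other types may also be present. Let $M_j(W)$ be the maximum, over $z\in W$, of the number of accepted requests of types $1,\dots,j$ that cover $z$. Set $M_0=0$.

Suppose $W=[b,b+w)$ with $w\le3v$. Every request of a type $i<j$ that meets $W$ arrives before time $b-v-d_j$, and every type-$j$ request that meets $W$ arrives after that time. Hence:

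> $(\ast)$ The type-$j$ requests offered that meet $W$ are independent of the accepted requests of types $1,\dots,j-1$ that meet $W$.

We say that a system has *gap at least $g$* if every policy carries at most $C/(1+g)$. It suffices that every policy loses load at least $gC$.

### 3.1 The Simplest Non-Trivial Case: Short Requests Book First

The first lemma shows that each heavily loaded scale wastes a constant fraction of one standard deviation.

**Lemma 1.** *Consider a ladder with $s_j=3^{j-1}$ in which each type has load $m\ge1$. On windows of length $3^h$,*
$$\langle M_h\rangle\ge hm+\tfrac38h\sqrt m-4\sum_{j=1}^hm(1-p_j).$$

The second shows that a well-separated scale, if accepted, costs about one unit of capacity even when its load is tiny.

**Lemma 2.** *Let $R\ge2$ and $w_0\ge1$ be integers, let $w_j=w_0R^j$, and suppose $w_h\le v$. Consider a ladder with $s_j=2w_{j-1}$ in which each type has load $m>0$. On windows of length $w_h$,*
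$$\langle M_h\rangle\ge\sum_{j=1}^hp_j-h\sqrt{\frac2{mR}}.$$

**Proposition 1.** *For all $C,v\ge1$, some system has gap at least $c\Delta_{\rm all}(C)/C$.*

*Proof.* Let $u=\ell/C$, and let $u_0$ be a large absolute constant.

If $u\le u_0$, use the ladder of Lemma 1 with $h=\min\{C,1+\lfloor\log_3v\rfloor\}$ and $m=C/h$. Since $M_h\le C=hm$,
$$\text{lost load}\ \ge\ \tfrac3{32}\sqrt{Ch}.\tag{1}$$
Here $h\ge\min\{C,\ell/4\}$, so the right side is at least $c\Delta_{\rm all}(C)$.

If $u>u_0$, let $g$ be the largest integer with $gC\log(2g^3)\le\log v$. Then $g\ge4$ and $g\ge cu/\log u$. Use the ladder of Lemma 2 with $h=gC$, $m=1/g$, $R=2g^3$ and $w_0=1$. The lemma gives $\sum_jp_j\le2C$, so the carried load is at most $2C/g$. The gap is at least $g/2-1\ge g/4\ge c\Delta_{\rm all}(C)/C$. ∎

### 3.2 The Independent Case

Under independence, short requests do not systematically book first. However, the grid of service and reservation times splits into diagonals, and each diagonal is a ladder.

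**Proposition 2.** *For all $C,v\ge1$, some independent system has gap at least $c\Delta_{\rm mon}(C)/C$.*

*Proof.* Let $h$ be the largest positive integer with $h^2(2h^4)^h\le v$, or $0$ if there is none. Maximality gives $\ell\le K(h+1)\log(h+2)$, so $\ell/\log\ell\le K(h+1)$.

If $h<16$ or $C>h^2$, then $\Delta_{\rm mon}(C)\le K\sqrt C$. A ladder with a single type is an independent system, and (1) for that ladder gives the claim. Assume now that $h\ge16$ and $C\le h^2$. Then $\Delta_{\rm mon}(C)\le Kh$, so a gap of $h/(16C)$ suffices.

Put $R=2h^4$ and $\tau=\min\{C,h/8\}\ge1$. The system is as follows.

- The *short* service times are $2R^{j-1}$ for $j=1,\dots,h$, each with load $\tau/h$.
- The *long* service time is $v$, with load $C-\tau$.
- The reservation time is $4v(h-i)$, where $i$ is uniform on $\{1,\dots,h\}$ and independent of the service time.

Let $\bar p$ be the average accepted fraction of the $h^2$ short types $(j,i)$. Each of the $2h-1$ diagonals $i-j=\text{const}$ is a ladder as in Lemma 2, with $m=\tau/h^2$ and hence $\sqrt{2/(mR)}\le1/h$. On some diagonal the accepted fractions sum to at least $h\bar p/2$.

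Let $M$ be the peak number of accepted short requests in a window of length $R^h$. Enlarging a window cannot lower its peak, so Lemma 2 gives
$$\langle M\rangle\ge h\bar p/2-1.\tag{2}$$

If $C<h/8$, there are no long requests. Since $M\le C$, (2) gives $\bar p\le4C/h$. The gap is at least $h/(4C)-1\ge h/(8C)$.

If $C\ge h/8$, then $\tau=h/8$. When $\bar p\le1/2$, the lost load is at least $h/16$. Otherwise, let $\psi$ be the carried long load. The average number of accepted long requests containing a whole window of length $R^h$ is
$$\psi(1-R^h/v)\ge\psi-C/h^2\ge\psi-1.$$
These requests and the peak $M$ must fit together, so $\psi+h\bar p/2\le C+2$ by (2). The lost load is therefore
$$C-\psi-\frac{h\bar p}8\ \ge\ \frac{3h\bar p}8-2\ \ge\ \frac h{16}.\qquad∎$$

## 4 Matching Upper Bounds

We first allow some spare capacity, and remove it in Section 4.4.

**Proposition 3.** *There is an absolute constant $K_1\ge1$ with the following property. Let $\rho\ge1$, and consider a system with traffic intensity at most $\rho$ and capacity at least $\rho+K_1\Delta(\rho)$. Here $\Delta=\Delta_{\rm all}$ in general, and one may take $\Delta=\Delta_{\rm mon}$ if the system is monotone. Then some policy rejects each request with probability at most $\min\{1/2,K_1/\sqrt\rho\}$.*

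### 4.1 Veto Policies

The policy may simulate fictitious requests, which use no capacity. In this way it extends the arrivals to negative times and scales up all rates by a common factor. We may thus assume that the input is stationary and that its intensity equals any chosen upper bound. Each request also receives an independent *mark*, uniform on $[0,1)$.

Each instant $z$ will *veto* some of the requests that cover it. Vetoes depend on the offered requests, whether or not these were accepted. A request is accepted if no instant vetoes it and capacity is available.

Let $X(z)$ count the offered requests that cover $z$ and are not vetoed by $z$. A tagged request with interval $I$ is rejected only if it is vetoed or $\max_{z\in I}X(z)$ exceeds the capacity.

To define vetoes, we give each request covering $z$ a *location* at $z$. The location depends only on the time since the request arrived, its type, and auxiliary randomization independent of its mark. A *cell* is a set of locations that each request occupies during a single, possibly empty, half-open interval of instants.

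For a cell $B$, let its *mass* $m_B$ be the mean number of requests located in it, and let $\beta_B$ be the rate at which requests enter it. Service times are at least one, so $\beta_B\le\rho$. Let $N_B(z,q)$ count the requests located in $B$ at $z$ with mark at least $q$, and put
$$Y_B(z)=\sup_{0\le q\le1}\{N_B(z,q)-(1-q)m_B\}.$$

**Lemma 3.** *Let $J$ be an interval and let $m\ge\max\{1,m_B,\beta_B|J|\}$. Put $Y^*=\sup_{z\in J}Y_B(z)$ and $\varphi(y)=\min\{y^2/m,y\}/36$. For $y>0$ and $\sigma\ge\sqrt m$,*
$$\mathbb P(Y^*>y)\le48e^{-\varphi(y)},\qquad\mathbb E(Y^*-\sigma)^+\le K\sqrt m\,e^{-\varphi(\sigma)}.$$

**The compensation rule.** Some cells $B$ are given an *allowance* $\sigma_B\ge1$ and a *child* $B'$, with distinct cells having distinct children. We require that, at every instant, each request located in $B$ arrived before each request located in $B'$. Define
$$e_B(z)=(Y_B(z)-\sigma_B)^+,\qquad q_{B'}(z)=\min\{1,e_B(z)/m_{B'}\}.$$
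Set $q_B=0$ for cells that are not children. The instant $z$ vetoes the requests located in $B'$ whose mark is below $q_{B'}(z)$. By the ordering requirement, these vetoes can be computed on arrival.

If $e_B(z)\le m_{B'}$, the number of requests in $B$ not vetoed by $z$ is at most
$$(1-q_B)m_B+\sigma_B+e_B=m_B+\sigma_B-q_Bm_B+q_{B'}m_{B'}.\tag{3}$$
The last two terms telescope along each chain of children.

In probability estimates, $Y_B$ and $e_B$ exclude the tagged request. Including it raises $Y_B$ by at most one, and only while it is located in $B$. Condition on its auxiliary randomization, so that it occupies $B'$ during a fixed interval $J$. Its mark is independent of everything else, so
$$\mathbb P(\text{vetoed by compensation while in }B')\le\frac{\mathbb E\sup_{z\in J}e_B(z)}{m_{B'}}.\tag{4}$$

### 4.2 The General Case

*Proof of Proposition 3 for $\Delta_{\rm all}$.* We may assume that $\rho$ exceeds a large absolute constant, since raising it to such a constant only changes $K_1$. It then suffices to prove a rejection probability of $K/\sqrt\rho$.

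*Case $v\ge\rho$.* Use no vetoes. Cover $I$ by at most $v^2$ intervals of length $1/\rho$. The number of other requests meeting one of them is Poisson with mean at most $m=\rho+1$. Bennett's inequality gives
$$\mathbb P(\mathrm{Poisson}(m)\ge m+y)\le\exp\{-\tfrac y2\log(1+y/m)\}.$$

Take $y=12\Delta_{\rm all}(\rho)$ and $u=\ell/\rho$, so that $y/m\ge\sqrt u$. Now $\log(1+\sqrt u)$ is at least $\sqrt u/2$ for $u\le1$, and at least $\frac12\log(2+u)$ for $u\ge1$. In both cases the bound is at most $e^{-3\ell}$. With capacity at least $m+y$, the rejection probability is at most $v^2e^{-3\ell}\le1/\rho$.

*Case $v<\rho$.* Let the location of a request be the time since its arrival. The mean measure of locations has a density and total mass $\rho$. Cut it, from large locations to small, into consecutive intervals $B_1,\dots,B_h$ with masses
$$m_i=\rho2^{-i}\quad(i<h),\qquad m_h=m_{h-1}\in[\sqrt\rho,2\sqrt\rho).$$
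For $i<h$, give $B_i$ the child $B_{i+1}$ and the allowance $\sigma_i=12\sqrt{m_i(\ell+i)}$. Since $\ell+i=O(\log\rho)$, we have $\sigma_i\le m_i$.

For each $i$, cover $I$ by $v2^i$ intervals of length $2^{-i}$. Lemma 3 applies to $B_i$ on each of them with $m=m_i$. By (4), the veto probability is at most
$$\sum_{i<h}v2^i\,\frac{K\sqrt{m_i}\,e^{-4(\ell+i)}}{m_{i+1}}\le\frac K{\sqrt\rho}.$$

Also, except with probability $\sum_{i\le h}48v2^ie^{-m_i/144}\le1/\rho$, we have $Y_{B_i}\le m_i/2$ throughout $I$ for every $i$. In that event (3) applies for all $i<h$, even with the tagged request included, because $\sigma_i\ge1$. Summing gives
$$X(z)\le\rho+\sum_{i<h}\sigma_i+\frac{m_h}2+1\le\rho+K\sqrt{\rho\ell}\qquad(z\in I).\qquad∎$$

### 4.3 The Monotone Case

The factor $\sqrt\ell$ above arises because a long request may be asked to compensate at many nearly independent instants. Under monotonicity, we can arrange that a request compensates only for requests at least as long as itself.

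Consider a request with start time $a$, service time $s$ and reservation time $d$. Its location at $z\in[a,a+s)$ is the point $(\eta,\gamma,\theta)\in[0,1)^3$ defined as follows.

- The coordinate $\eta=(z-a)/s$ is the elapsed fraction of service.
- Split $[0,1)$ into consecutive intervals with lengths proportional to the loads of service times $1,\dots,v$. The coordinate $\gamma$ is uniform on the interval for $s$.
- The coordinate $\theta$ is uniform on $[F_s(d-1),F_s(d))$, where $F_s$ is the distribution function of the reservation time given $s$.

The coordinates $\gamma$ and $\theta$ are drawn once, independently, on arrival. All boxes below are half-open. A box *dominates* another if each of its points exceeds each point of the other in all three coordinates.

**Lemma 4.** *In a monotone system the following hold.*

*(i) At each instant, the locations form a Poisson process of constant intensity $\rho$ on the cube.*

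*(ii) If $B$ dominates $B'$, then at each instant every request located in $B$ arrived before every request located in $B'$.*

*(iii) If, in addition, $B$ is at least as wide as $B'$ in the coordinate $\eta$, then the interval $J$ during which any request occupies $B'$ satisfies $\beta_B|J|\le m_B$.*

*Proof of Proposition 3 for $\Delta_{\rm mon}$.* Let $x=K_0\Delta_{\rm mon}(\rho)$, where $K_0$ is a large absolute constant. Raise the intensity to $\max\{\rho,x\}$, which adds at most $x$, and call the new value $\rho$. Then
$$\sqrt\rho\le x\le\rho,\qquad x\ge K_0,\qquad x\log x\ge K_0\ell/2.\tag{5}$$
The last inequality uses $x\ge K_0\ell/\log\ell\ge\sqrt\ell$.

We show that capacity $\rho+Kx$ gives rejection probability at most $K/\sqrt\rho$, with $K$ independent of $K_0$. This suffices for large $K_0$. All estimates that need $x$ to be large are ensured by the choice of $K_0$.

*Step 1: the policy.* For $\mathbf i\in\{1,2,\dots\}^3$, put $|\mathbf i|=i_1+i_2+i_3$ and
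$$B_{\mathbf i}=\prod_{j=1}^3[2^{-i_j},2^{1-i_j}).$$
This cell has mass $\rho2^{-|\mathbf i|}$. Call it *large* if its mass exceeds $x^{1.1}$, and *medium* if its mass lies in $[1,x^{1.1}]$. There are $O(\log^3x)$ large and medium cells.

The rest of the cube is the *remainder*. Its mass is at most $\sum_{j>\log_2\rho}j^2\rho2^{-j}=O(\log^2x)$. It is a cell, since a request occupies it only during an initial part of its service.

Give each large cell $B=B_{\mathbf i}$ the child $B_{\mathbf i+(1,1,1)}$ and the allowance $\sigma_B=(\rho m_B)^{1/4}$. The child is dominated by $B$, has mass $m_B/8$, and is large or medium. Moreover,
$$\sum_B\sigma_B\le\sqrt\rho\sum_{\mathbf i}2^{-|\mathbf i|/4}\le K\sqrt\rho.\tag{6}$$

Cut each medium cell into an $n\times n\times n$ grid of congruent *subcells*, where $n=\lceil x^{0.2}\rceil$. Each subcell has mass at most $x^{0.5}$. A *diagonal* is a maximal sequence of subcells of one medium cell in which each step lowers all three grid indices by one.

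Each grid splits into at most $3n^2$ diagonals, and a subcell dominates all later subcells on its diagonal. In total there are at most $x^{0.45}$ diagonals and at most $x^{0.65}$ subcells.

Call a subcell $F$ *crowded* at $z$ if $Y_F(z)>x^{0.3}$. In addition to the compensation rule, $z$ vetoes every request located in a subcell that comes after a crowded subcell on its diagonal. Both rules can be applied on arrival, by Lemma 4(ii).

*Step 2: vetoes are rare.* Let $B=B_{\mathbf i}$ be large. By Lemma 4(iii), Lemma 3 applies with $m=m_B$ on the whole interval during which the tagged request occupies the child of $B$. No union bound over $v$ is needed.

Since $\min\{\sigma_B^2/m_B,\sigma_B\}\ge\sigma_B/\sqrt{m_B}=2^{|\mathbf i|/4}$, (4) bounds the probability of a compensation veto by
$$\frac K{\sqrt\rho}\sum_{\mathbf i}2^{|\mathbf i|/2}\exp(-2^{|\mathbf i|/4}/36)\le\frac K{\sqrt\rho}.$$

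Next, let $F$ precede $F'$ on a diagonal. Apply Lemma 4(iii) and Lemma 3 with $m=x^{0.5}$. The probability that $F$ is ever crowded while the tagged request occupies $F'$ is at most $48\exp(-x^{0.1}/36)$. There are at most $x^{1.3}$ such pairs, so they contribute at most $x^{-2}\le1/\rho$.

*Step 3: a deterministic bound on $X$.* A *transversal* is the union of the remainder with at most one subcell from each diagonal. Let $N_U(z)$ count the requests located in a transversal $U$ at $z$.

Fix $z$ and a diagonal in a medium cell $B$. Each uncrowded subcell $F$ contains at most $(1-q_B)m_F+x^{0.3}$ requests not vetoed by $z$. Among the crowded subcells, only the first can contain any such requests. The first crowded subcells of all diagonals, together with the remainder, form a transversal.

Suppose $e_B(z)\le m_B/8$ for every large $B$. Add the bounds just obtained to (3). The terms $q_Bm_B$ cancel, and (6) gives
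$$X(z)\le\rho+K\sqrt\rho+x^{0.95}+\max_UN_U(z).\tag{7}$$

*Step 4: overflow is rare.* Let $J$ be an interval of length $1/\rho$. For a large cell $B$, Lemma 3 gives
$$\mathbb P\Big(\sup_JY_B>m_B/8\Big)\le48\exp(-cx^{1.1}).$$

For a fixed transversal $U$, the number of other requests located in $U$ at some instant of $J$ is Poisson. Each constituent cell receives at most one entrance in expectation during $J$. The mean is therefore at most
$$x^{0.45}(x^{0.5}+1)+O(\log^2x)\le2x^{0.95}.$$
By the Chernoff bound, this count reaches $x$ with probability at most $(2e\,x^{-0.05})^x$. There are at most $(n+1)^{x^{0.45}}\le e^x$ transversals.

Cover $I$ by $\lceil v\rho\rceil$ such intervals. The probability that any of these bad events occurs is at most
$$\lceil v\rho\rceil\exp\{-(x\log x)/30\}\le1/\rho,$$
by (5). If none occurs, (7) holds throughout $I$ with the tagged request included, and it gives $X(z)\le\rho+K\sqrt\rho+2x+1\le\rho+Kx$. Together with Step 2, this completes the proof. ∎

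### 4.4 Discussions of Our Results

To remove the spare capacity when $C$ is small, we use a theorem of Kierstead and Trotter (1981). If no point lies in more than $\omega$ intervals of a sequence, then the intervals can be colored online with at most $3\omega-2$ colors so that intervals of the same color are disjoint.

*Proof of Theorem 1.* The lower bounds are Propositions 1 and 2. For the upper bounds, put $y=K_1\Delta(C)\ge K_1\sqrt C$, and note that $\Delta$ is increasing.

If $y\le C/2$, retain each request independently with probability $1-y/C$. Apply Proposition 3 with $\rho=C-y\ge C/2\ge1$. Each request is accepted with probability at least
$$\Big(1-\frac yC\Big)\Big(1-\min\Big\{\frac12,\frac{2y}C\Big\}\Big)\ge\frac1{1+10y/C}.$$

If $y>C/2$, simulate the policy of Proposition 3 with capacity $\omega=\lceil C+y\rceil\le4y$. Color the requests it accepts online, from a palette of $3\omega$ colors. Choose $C$ colors uniformly at random at time $0$, and accept exactly the requests that receive those colors. This is feasible, and each request is accepted with probability at least $C/(6\omega)\ge C/(24y)$. ∎

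**Key Distinction from the Models without Advanced Reservation.** A controller that saw all requests in advance could process them in order of start time. With $\rho=C$, this gives an Erlang loss system. Its blocking probability is at most $\min\{1/2,K/\sqrt C\}$ for every service distribution (Sevastyanov 1957). The dependence on $v$ in Theorem 1 therefore comes from the order in which requests are revealed, and not from slack in the LP.

## 5 Applications in Revenue Management

**Model.** Class $k$ pays $r_k>0$ per unit of service time. Let $\mathcal R(\pi)$ be the limit inferior of the expected revenue per unit time under policy $\pi$, and let $\mathcal R(\mathrm{OPT})=\sup_\pi\mathcal R(\pi)$. The knapsack bound is
$$\mathrm{LP}=\max\Big\{\sum_{d,s,k}r_k\alpha_{dsk}\lambda_{dsk}s:\ \sum_{d,s,k}\alpha_{dsk}\lambda_{dsk}s\le C,\ \ 0\le\alpha_{dsk}\le1\Big\}.$$
The limiting accepted fractions of any policy are feasible, so $\mathcal R(\mathrm{OPT})\le\mathrm{LP}$.

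*Proof of Theorem 2.* Filling the knapsack in decreasing order of $r_k$ gives an optimal solution $\alpha_{dsk}=\alpha_k$ that depends only on the class. Retain each class-$k$ request with probability $\alpha_k$. The retained system has intensity at most $C$, and it is monotone if the original system is. By Theorem 1, some policy earns at least $\mathrm{LP}/(1+K\Delta(C)/C)$.

Conversely, give the examples of Theorem 1 unit reward rate. Then $\mathrm{LP}=C$, and the revenue of a policy is at most its carried load. ∎

**The Improved Class Selection Policy.** The ICSP solves the LP with capacity $(1-\epsilon)C$, where $\epsilon\in[0,1]$ is its buffer parameter. With one class and $\rho=C$, it retains each request with probability $1-\epsilon$ and accepts every retained request that fits.

*Proof of Theorem 3.* Let $y=\kappa\sqrt{C\ell}$ and $\delta=y/C\le\kappa$. We first choose $\kappa\le1/32$ small and then $\ell_0$ large. In particular, $y^2\ge C$ and $y\ge64$.

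Service times $1$ (*short*) and $v$ (*long*) each have load $C/2$. Independently of the service time, the reservation time is $0$ (*late*) with probability $\delta$, and $2v$ (*early*) otherwise.

To bound $\mathcal R(\mathrm{OPT})$, dedicate $\lfloor\delta C\rfloor$ units to late requests and $\lfloor(1-\delta)C\rfloor$ to early ones. Thin each stream until its load equals its number of units, which loses load at most $2$. Within each stream, requests arrive in order of start time. Each part is thus a critically loaded Erlang system, and the total lost load is $O(\sqrt C)$.

Now consider the ICSP. If $\epsilon\ge\delta$, thinning alone loses load $y$. Suppose $\epsilon<\delta$, and count only retained requests. The early short and early long streams each have load
$$m=(1-\epsilon)(1-\delta)C/2\ge C/2-y\ge C/4.$$
Since $\sqrt m\le y\le m/8$, Stirling's formula gives
$$\mathbb P(\mathrm{Poisson}(m)\ge m+4y)\ge c\,e^{-Ky^2/m}\ge c\,v^{-1/2},$$
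where the last step holds for small $\kappa$.

Take a window $W=[b,b+v/2)$ with $b$ large. Each of the following events has probability at least $1/2$, given the preceding ones.

1. One of the points $b+1,\dots,b+\lfloor v/4\rfloor$ is covered by at least $m+4y$ early short requests. This follows from the last display, because the counts are independent. Let $z$ be the first such point.
2. At least $m-y$ early long requests cover $z$. This follows from Chebyshev's inequality.
3. At least $y/16$ late long requests contain $W$. Their number is Poisson with mean at least $y/8$, so Chebyshev's inequality applies again.

When all three occur, at least $2m+3y\ge C+y$ early requests cover $z$. At least $y$ of them are rejected. If none of the rejected ones is short, then at least $y$ long requests meeting $W$ are rejected.

If one of them is short, then some instant of $W$ was full when it arrived. That arrival precedes the arrival of every request in event 3, so all those requests are rejected. In either case, at least $y/16$ long requests meeting $W$ are rejected.

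The expected number of such rejections is therefore at least $y/128$. Long requests meeting $W$ start in an interval of length $3v/2$. Averaging over $b$ shows that the lost load is at least $y/192$. ∎

## 6 Conclusion

For Poisson demand with known rates, we have determined the worst-case cost of advanced reservation up to absolute constants. Three questions remain.

(a) Our lower bounds use reservation times as large as order $v\log v$. A short booking horizon may reduce the loss.

(b) The policies have large constants. It would be useful to know whether a simple rule, such as trunk reservation by service time, attains the monotone rate.

(c) Theorem 2 compares policies with the LP. It does not determine how closely an efficient policy can approach the optimal online policy.

## Appendix: Proofs of Technical Lemmas

*Proof of Lemma 1.* Let $W$ have length $3^j=3s_j$, and let $W'$ and $W''$ be its first and last thirds. Let $z'$ and $z''$ be the first points attaining $M_{j-1}(W')$ and $M_{j-1}(W'')$. Let $N'$ and $N''$ count the offered type-$j$ requests covering these two points.

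No such request covers both points. By $(\ast)$, given the accepted requests of earlier types that meet $W$, the counts $N'$ and $N''$ are independent Poisson variables with mean $m$. If $V$ counts the rejected type-$j$ requests meeting $W$, then
$$M_j(W)\ge\max\{M_{j-1}(W')+N',\ M_{j-1}(W'')+N''\}-V.$$
Type-$j$ requests meeting $W$ start in an interval of length $4s_j$, so $\langle V\rangle=4m(1-p_j)$.

The variable $Z=N'-N''$ is symmetric, so $\mathbb E|a+Z|\ge\mathbb E|Z|$ for every constant $a$. Also $\mathbb EZ^2=2m$ and $\mathbb EZ^4=2m+12m^2\le14m^2$. Hölder's inequality gives
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\tfrac34\sqrt m.$$
Using $\max\{a,b\}=(a+b+|a-b|)/2$ and averaging over windows, we obtain
$$\langle M_j\rangle\ge\langle M_{j-1}\rangle+m+\tfrac38\sqrt m-4m(1-p_j),$$
where each $M_i$ is taken on windows of length $3^i$. Summing over $j$ proves the lemma. ∎

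*Proof of Lemma 2.* Split a window $W$ of length $w_j$ into pieces $W_1,\dots,W_R$ of length $w_{j-1}$. Attach a type-$j$ request to $W_i$ if it starts in the interval of length $w_{j-1}$ immediately before $W_i$. Such a request covers all of $W_i$. The total number $N$ of attached requests is Poisson with mean $\nu=mR/2$.

Call $W_i$ *low* if $M_{j-1}(W_i)<M_{j-1}(W)$, and let $f$ be the fraction of low pieces. By $(\ast)$, given the low pieces, the number $N'$ of requests attached to them is Poisson with mean $f\nu$. Let $A$ count the accepted attached requests, and put
$$G=M_j(W)-\frac1R\sum_{i=1}^RM_{j-1}(W_i).$$

Since the peaks are integers, $G\ge f$. If some accepted request is attached to a piece that is not low, then $G\ge1$ and $A\le N$. Otherwise $A\le N'$. In both cases,
$$A\le\nu G+(N-\nu)^++(N'-f\nu)^+.$$
Each positive part has expectation at most $\sqrt\nu/2$. Since $\langle A\rangle=\nu p_j$, we get
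$$p_j\le\langle M_j\rangle-\langle M_{j-1}\rangle+\nu^{-1/2},$$
where each $M_i$ is taken on windows of length $w_i$. Summing over $j$ proves the lemma. ∎

*Proof of Lemma 3.* Let $z_0$ and $z_1$ be the endpoints of $J$. The count $N_B(z,q)$ equals $N_B(z_0,q)$, plus the entrances during $(z_0,z]$ with mark at least $q$, minus the corresponding exits. By the displacement theorem, the entrances and the exits are each a Poisson process of rate $\beta_B$ with independent uniform marks.

Thus $N_B(z,q)-(1-q)m_B$ is a signed sum of three centered Poisson counting fields, each with total mean at most $m$. We do not need the three to be independent.

Let $Z(z,q)$ be one of these signed fields, and let $0<\phi\le1$. The process $\sup_qe^{\phi Z(z,q)/2}$ is a submartingale in $z$. The process $e^{\phi Z(z_1,q)/2}$ is a submartingale as $q$ decreases. Applying Doob's $L^2$ inequality twice, as in Cairoli (1970), gives
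$$\mathbb E\sup_{z,q}e^{\phi Z(z,q)}\le16\,\mathbb Ee^{\phi Z(z_1,0)}\le16e^{m\phi^2}.$$
Take $\phi=\min\{1,y/(6m)\}$. Markov's inequality gives $\mathbb P(\sup Z>y/3)\le16e^{-\varphi(y)}$, and a union bound proves the first claim.

For the second claim, put $a=\min\{\sigma/m,1\}\ge m^{-1/2}$. For $y\ge\sigma$ we have $\varphi(y)\ge ay/36$, with equality at $y=\sigma$. Integrating the first claim over $y\ge\sigma$ completes the proof. ∎

*Proof of Lemma 4.* (i) Given $s$, the coordinate $\theta$ is uniform on $[0,1)$ and independent of $\gamma$. Start times are obtained by shifting arrival times by amounts that depend only on $(s,\theta)$. They therefore form a stationary marked Poisson process with the same rates. Hence the requests of length $s$ covering $z$ are Poisson in number, with mean equal to their load, and have independent uniform coordinates $\eta$ and $\theta$. The interval allotted to $\gamma$ has length equal to this load divided by $\rho$, which gives the claim.

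(ii) Suppose $(\eta,\gamma,\theta)$ exceeds $(\eta',\gamma',\theta')$ in every coordinate. Then $s\ge s'$, so $\eta s>\eta's'$. Also $d=\min\{j:F_s(j)>\theta\}$, which is nondecreasing in $\theta$ and, by monotonicity, in $s$. Thus $d\ge d'$, and the arrival times satisfy $z-\eta s-d<z-\eta's'-d'$.

(iii) Let $w\ge w'$ be the widths of $B$ and $B'$ in $\eta$. A request of length $s'$ that visits $B'$ stays there for time $|J|=w's'$. Every request entering $B$ has length $s\ge s'$ and stays there for time $ws\ge|J|$. Little's law gives $m_B\ge\beta_B|J|$. ∎
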